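# Ordering the Power of Weighted Test Statistics for Structural Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether weighted change-point tests of the same level can be ranked exactly under local alternatives. For the one-sided tests with weight $(\lambda(1-\lambda))^{-\gamma}$, which include the CUSUM and Wilcoxon tests, we prove that they can, at every level. The power of each test is strictly unimodal in the location of the change. Of two tests, the one with the smaller $\gamma$ is strictly more powerful in a neighborhood of the center, and the other is strictly more powerful in a neighborhood of the borders. These neighborhoods do not depend on the height of the jump. For large jumps, the power curves cross exactly once in each half of the observation period.

## 1. Introduction

In this paper, we turn a rule of thumb for change-point tests into exact inequalities. Simulated power curves of weighted tests show a recurring pattern. Each curve has a single peak at the center of the sample, and a heavier weight lowers the peak and lifts both ends. We ask whether this pattern is present at every level and for every jump height, or only for the values that are usually simulated.

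We consider observations $X_i=\mu_i+\xi_i$, $1\le i\le n$, with i.i.d. noise. The signal is constant under the hypothesis and has one upward jump under the alternative. For an odd function $g$ and $0\le\gamma<\frac12$, the test rejects for large values of

$$
T_n^\gamma=\max_{1\le k<n}\frac{1}{n^{3/2}\big(\frac kn(1-\frac kn)\big)^\gamma}\sum_{i=1}^k\sum_{j=k+1}^n g(X_j-X_i).
$$

The null theory of such statistics can be found in Csörgő and Horváth (1997). Szyszkowicz (1991) and Ferger (1994) treated non-weighted statistics under local alternatives. James et al. (1987) compared weighted and non-weighted tests through numerical approximations, and Robbins et al. (2011) did so by simulation. Bischoff et al. (2003) obtained asymptotics for the relevant crossing probabilities when the trend tends to infinity. Horváth et al. (2020) showed that very heavy weights detect very early changes. Kirch and Stoehr (2020) compared sequential procedures by means of their critical curves. For the related weighted Kolmogorov–Smirnov tests, Finner and Gontscharuk (2018) studied local levels, Inglot et al. (2019) computed efficiencies at vanishing levels, and Ledwina (2026) reports recent simulations.

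The closest work is Dehling, Vuk and Wendler (2024). They found the limit distribution of $T_n^\gamma$ under local alternatives, and proved that a larger $\gamma$ detects a jump of fixed height on an earlier time scale. For a change after a fixed proportion of the sample, their comparison of different weights rests on simulations. This includes the loss of power at the center.

In the present paper, we compare the limiting power functions themselves. We are not aware of earlier results of this kind for a fixed level and an arbitrary local jump. The difficulty is that the acceptance regions are not nested, and that for $\gamma>0$ no formula is available for the critical value or the power. We use total positivity, a classical tool for comparing power functions (Karlin, 1968; Brown et al., 1981), together with the FKG and GHS inequalities of statistical mechanics.

## 2. Preliminary remarks and definitions

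We fix a level $\alpha\in(0,1)$. Let $W^{(0)}$ be a Brownian bridge, and put

$$
w(\lambda)=\lambda(1-\lambda),\qquad \phi_\tau(\lambda)=\min(\lambda,\tau)-\lambda\tau .
$$

On $(0,\infty)$, the distribution function of $\sup W^{(0)}/w^\gamma$ takes values in $(0,1)$ and has limits $0$ and $1$. It is log-concave by Lemma 6.4, and hence continuous and strictly increasing. We denote its $(1-\alpha)$-quantile by $q_\gamma$. For $\tau\in(0,1)$ and $\theta>0$, we define

$$
\pi_\gamma(\tau,\theta)=P\Big(\sup_{0<\lambda<1}\frac{W^{(0)}(\lambda)+\theta\phi_\tau(\lambda)}{w(\lambda)^\gamma}>q_\gamma\Big).
$$

By Theorem 1 of Dehling et al. (2024) and its corollaries, this is the limiting power of the level $\alpha$ test based on $T_n^\gamma$ against a jump of height $c/\sqrt n$ at time $[\tau n]$. The kernel and the noise enter only through $\theta$:

- For the CUSUM kernel $g(x)=x$ and noise with variance $\sigma^2\in(0,\infty)$, we have $\theta=c/\sigma$.
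- For the Wilcoxon kernel $g(x)=\frac12\operatorname{sign}(x)$ and noise with a bounded density $f$, we have $\theta=\sqrt{12}\,c\int f^2$.

We write $\tilde\pi_\gamma$ for the power of the two-sided test, defined with absolute values and the corresponding quantile. Both functions are invariant under $\tau\mapsto1-\tau$, so we state the results for $\tau\le\frac12$.

The envelope power, i.e. the power of the best level $\alpha$ test against the single alternative $(\tau,\theta)$, equals $1-\Phi(z_{1-\alpha}-\theta\sqrt{w(\tau)})$. Here $\Phi$ is the standard normal distribution function and $z_{1-\alpha}$ its $(1-\alpha)$-quantile. We denote its density by $\varphi$.

## 3. Power as a function of the location

A central change carries more information than an early one, as the envelope power shows. Our first theorem says that the tests favor the center even after this effect has been removed.

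**Theorem 1.** *Let $0\le\gamma<\frac12$. For all $a>0$ and $\theta>0$, the functions*

$$
\tau\mapsto\pi_\gamma\big(\tau,a/\sqrt{w(\tau)}\big)\qquad\text{and}\qquad\tau\mapsto\pi_\gamma(\tau,\theta)
$$

*are strictly increasing on $(0,\frac12]$. The same holds for $\tilde\pi_\gamma$.*

**Remark 1.** The envelope power is constant along the first curve. Neither statement follows from a pathwise comparison, since any two of the trends $\phi_\tau$ cross.

## 4. Power as a function of the weight

Throughout this section, $0\le\gamma_1<\gamma_2<\frac12$. The constants $\varepsilon$ and $\theta_0$ depend only on $\alpha$, $\gamma_1$ and $\gamma_2$. In particular, they are the same for the CUSUM and the Wilcoxon test, whatever the noise distribution.

### 4.1. Changes near the center

**Theorem 2.** *There is an $\varepsilon>0$ such that*

$$
\pi_{\gamma_1}(\tau,\theta)>\pi_{\gamma_2}(\tau,\theta)\qquad\text{for all }\tau\in[\tfrac12-\varepsilon,\tfrac12]\text{ and all }\theta>0.
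$$

*In particular, $\pi_\gamma(\frac12,\theta)$ is strictly decreasing in $\gamma$. The same holds for $\tilde\pi_\gamma$.*

For normal data, the proof also gives a finite sample result, which includes the likelihood ratio test $\gamma=\frac12$.

**Corollary 4.1.** *Let the noise be normal with known variance, let $n\ge4$ be even, and let $\alpha\le\frac12$. Consider the one-sided or the two-sided weighted CUSUM test of exact size $\alpha$. Its power against any upward jump at time $n/2$ is strictly decreasing in $\gamma\in[0,\infty)$.*

### 4.2. Changes near the border

As $\tau\to0$ with $\theta$ fixed, the power of every test tends to $\alpha$. The next theorem ranks the tests in this range as well.

**Theorem 3.** *(i) There are constants $S_\gamma$, strictly increasing in $\gamma\in[0,\frac12)$, such that for every $\theta>0$,*

$$
\pi_\gamma(\tau,\theta)=\alpha+S_\gamma\,\theta\tau+o(\tau),\qquad\text{as }\tau\to0 .
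$$

*(ii) There is an $\varepsilon>0$ such that*

$$
\pi_{\gamma_1}(\tau,\theta)<\pi_{\gamma_2}(\tau,\theta)\qquad\text{for all }\tau\in(0,\varepsilon]\text{ and all }\theta>0.
$$

**Remark 2.** The two halves of the rule of thumb are of a different nature. The loss at $\tau=\frac12$ only requires two symmetric critical curves that cross once on each side. The gain at the border depends on the shape of the weights. In Section 5.6 we give an example, outside the family $w^{-\gamma}$, in which moving weight outwards reduces the power both at the center and near the borders.

### 4.3. Crossing of the power curves

By Theorems 2 and 3, the two power curves cross in $(0,\frac12)$ for every $\theta>0$. The critical curves $q_{\gamma_1}w^{\gamma_1}$ and $q_{\gamma_2}w^{\gamma_2}$ meet at exactly one point $\tau_0\in(0,\frac12)$; see Section 5.1.

**Theorem 4.** *There is a $\theta_0$ such that, for $\theta\ge\theta_0$, the equation $\pi_{\gamma_1}(\tau,\theta)=\pi_{\gamma_2}(\tau,\theta)$ has exactly one solution $\tau(\theta)\in(0,\frac12]$. Moreover, $\tau(\theta)=\tau_0+O(1/\theta)$ as $\theta\to\infty$.*

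**Remark 3.** We do not know whether the crossing is unique for every $\theta$, and we have proved Theorems 3 and 4 only for the one-sided tests. The proofs do not give numerical values for $\varepsilon$ and $\theta_0$.

## 5. Proofs

### 5.1. Transformation to a stationary process

Put $s=\log((1-\lambda)/\lambda)$ and $U(s)=W^{(0)}(\lambda)/\sqrt{w(\lambda)}$. Then $U$ is a stationary, reversible Ornstein–Uhlenbeck process with covariance $e^{-|s-s'|/2}$, and $M(s)=e^{s/2}U(s)$ is a martingale. With $v(s)=2\cosh(s/2)=w(\lambda)^{-1/2}$, the acceptance region becomes

$$
A_\gamma=\{U\le\beta_\gamma\text{ on }\mathbb R\},\qquad \beta_\gamma=q_\gamma v^{\rho},\qquad \rho=1-2\gamma\in(0,1].
$$

Since $\phi_\tau(\lambda)=\operatorname{Cov}(W^{(0)}(\lambda),W^{(0)}(\tau))$, the Cameron–Martin formula gives

$$
1-\pi_\gamma(\tau,\theta)=e^{-a^2/2}E\big[e^{aU(t)};A_\gamma\big],\qquad t=\log\frac{1-\tau}{\tau},\quad a=\theta\sqrt{w(\tau)}. \tag{1}
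$$

The center corresponds to $t=0$, and early changes correspond to $t\to\infty$. Define

$$
h_\gamma(t,x)=P\big(U\le\beta_\gamma\text{ on }[t,\infty)\mid U(t)=x\big).
$$

As $\beta_\gamma$ is even, the Markov property and reversibility yield

$$
p_\gamma(t,x):=P(A_\gamma\mid U(t)=x)=h_\gamma(t,x)\,h_\gamma(-t,x). \tag{2}
$$

The supremum of $|U|$ over a unit interval has Gaussian tails. Hence, uniformly in $q\ge q_->0$, $\rho\ge\rho_->0$ and $k\ge0$,

$$
P\big(|U(s)|>qv(s)^\rho\text{ for some }|s|\ge k\big)\le\delta_k:=C\exp(-e^{\rho_-k}/C). \tag{3}
$$

Similar bounds hold given $U(t)=x$, because $(U(t+u))_{u\ge0}$ then has the law of $(U(u)+e^{-u/2}(x-U(0)))_{u\ge0}$.

Together with the support theorem for Brownian motion, this gives the following *support property*. Let $\beta=qv^\rho$, and take a continuous curve on a compact interval whose endpoints lie strictly below $\beta$. With positive probability, $U$ stays within any prescribed distance of this curve on the interval, and below $\beta$ outside it. In the same way, $h_\gamma(t,x)>0$ for $x<\beta_\gamma(t)$.

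When comparing $\gamma_1<\gamma_2$, we use the indices $1$ and $2$. The ratio $\beta_1/\beta_2$ increases strictly to infinity with $|s|$. If $\beta_1(0)\ge\beta_2(0)$, the support property would give $P(A_1)>P(A_2)$, although both probabilities equal $1-\alpha$. So there is an $s_0>0$ with

$$
\beta_1(s)<\beta_2(s)\ \text{ for }|s|<s_0,\qquad \beta_1(s)>\beta_2(s)\ \text{ for }|s|>s_0. \tag{4}
$$

The point $s_0$ corresponds to $\tau_0$.

For the two-sided tests, we replace $U$ by the reversible Markov process $|U|$, and $e^{ax}$ by $\cosh(ax)$, which is strictly increasing on $[0,\infty)$. Then (1), (2) and (4) remain valid. The transition densities of both $U$ and $|U|$ are totally positive; see Lemma 6.1.

### 5.2. Proof of Theorem 1

We drop the index $\gamma$. Let $0\le t_1<t_2$, and put $t_*=(t_1+t_2)/2$ and $d=(t_2-t_1)/2$. Given $U(t_*)=x<\beta(t_*)$, the processes $(U(t_*-u))_{u\ge0}$ and $(U(t_*+u))_{u\ge0}$ are independent copies of one process $V$. The event $A$ imposes on them the conditions

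$$
E^-=\{V(u)\le\beta(t_*-u)\text{ for all }u\ge0\},\qquad E^+=\{V(u)\le\beta(t_*+u)\text{ for all }u\ge0\},
$$

respectively. Since $|t_*-u|\le t_*+u$, we have $E^-\subset E^+$. Moreover, $E^-$ is a decreasing event.

We apply Lemma 6.2 on a finite grid containing $d$, conditionally on the constraints of $E^+$ at the grid points. Letting the grid increase to a dense set, we obtain $E[f(V(d))\mid E^-]\le E[f(V(d))\mid E^+]$ for bounded increasing $f$. Integration with respect to the law of $U(t_*)$ given $A$ shows that

$$
P(U(t_1)>y\mid A)\le P(U(t_2)>y\mid A)\qquad\text{for all }y. \tag{5}
$$

The two conditional laws differ, because their supports end at $\beta(t_1)<\beta(t_2)$. Thus $E[e^{aU(t_1)};A]<E[e^{aU(t_2)};A]$, and (1) gives the first claim.

The power is nondecreasing in $\theta$. So for $\tau<\tau'\le\frac12$,

$$
\pi(\tau,\theta)<\pi\big(\tau',\theta\sqrt{w(\tau)/w(\tau')}\big)\le\pi(\tau',\theta).
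$$

The same proof applies to $|U|$. In that case, the power is nondecreasing in $\theta>0$ because the acceptance probability is even and log-concave in $\theta$. ∎

### 5.3. Proof of Theorem 2 and Corollary 4.1

We say that a function $f$ *avoids* $(-,+)$ if there are no $x<y$ with $f(x)<0<f(y)$. It *avoids* $(-,+,-)$ if there are no $x<y<z$ with $f(x)<0$, $f(y)>0$ and $f(z)<0$. The first property implies the second, and both are preserved under pointwise limits.

**Lemma 5.1.** *The function $h_1(t,\cdot)-h_2(t,\cdot)$ is nonnegative for $t\ge s_0$, avoids $(-,+)$ for $t\ge-s_0$, and avoids $(-,+,-)$ for all $t$.*

*Proof.* It suffices to prove this when the constraints are imposed on a finite grid starting at $t$, since we can then let the grid increase to a dense subset of $[t,\infty)$. On a grid, $h_i$ is computed backwards in time, starting from the constant $1$. We alternately multiply by $1_{\{x\le\beta_i(s)\}}$, where $s$ is the current grid point, and apply a transition operator, which is the same for $i=1,2$.

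The transition operators preserve nonnegativity of the difference. By Lemma 6.1, they also preserve both avoidance properties. A multiplication leaves the difference unchanged for $x\le\min(\beta_1(s),\beta_2(s))$. Above this point, the new difference is nonnegative if $\beta_1(s)\ge\beta_2(s)$, and nonpositive if $\beta_1(s)\le\beta_2(s)$.

By (4), the difference is therefore nonnegative as long as $s\ge s_0$. For $|s|\le s_0$, it is made nonpositive on a right half-line, which cannot create the pattern $(-,+)$. For $s<-s_0$, it is made nonnegative on a right half-line, which cannot create the pattern $(-,+,-)$. ∎

By (2),

$$
f:=p_1(0,\cdot)-p_2(0,\cdot)=h_1(0,\cdot)^2-h_2(0,\cdot)^2,
$$

so $f$ avoids $(-,+)$. It is negative on $(\beta_1(0),\beta_2(0))$, and $Ef(U(0))=0$ because the levels agree. Hence there is an $x_0$ with $(x-x_0)f(x)\le0$ for all $x$. For every strictly increasing $\psi$ with $E|\psi(U(0))|<\infty$, we get

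$$
E\big[(1_{A_1}-1_{A_2})\psi(U(0))\big]=E\big[f(U(0))\big(\psi(U(0))-\psi(x_0)\big)\big]<0. \tag{6}
$$

Let $\psi_a(x)=(e^{ax}-1)/a$ and $\psi_0(x)=x$, and define

$$
R(t,a)=E\big[(1_{A_1}-1_{A_2})\psi_a(U(t))\big]. \tag{7}
$$

By (1), $\pi_2-\pi_1$ has the sign of $R(t,a)$. The function $R$ is continuous on $\mathbb R\times[0,\infty)$, and $R(0,a)<0$ for all $a\ge0$ by (6).

To treat large $a$, choose $\beta_1(0)<y<y'<\beta_2(0)$. For all $t$ with $\beta_1(t)\le y$, we have by (5)

$$
E[e^{aU(t)};A_1]\le e^{ay},\qquad E[e^{aU(t)};A_2]\ge e^{ay'}P(A_2,\,U(0)>y').
$$

The last probability is positive. So there is an $a_0$ such that $R(t,a)<0$ for these $t$ and all $a\ge a_0$. By compactness, $R(t,a)<0$ also holds for all $a\le a_0$ if $|t|$ is small enough. This proves Theorem 2. For the two-sided test, we use $\psi_a(x)=(\cosh(ax)-1)/a^2$ and $\psi_0(x)=x^2/2$.

In the setting of Corollary 4.1, with jump height $\Delta$, the non-weighted CUSUM process has exactly the law of $(\sigma W^{(0)}(k/n)+\sqrt n\,\Delta\,\phi_{1/2}(k/n))_{1\le k<n}$. So (1) and (2) hold with the constraints restricted to a symmetric finite grid, which contains $0$ and at least two other points. The critical values are positive since $\alpha\le\frac12$. Thus (4), Lemma 5.1 and (6) hold on this grid, for any $\gamma_1<\gamma_2$. ∎

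### 5.4. Proof of Theorem 3

We first identify $S_\gamma$ and compute its derivative in a discrete model. We then determine the sign of this derivative, pass to the continuous limit, and deduce part (ii).

Put $\rho_i=1-2\gamma_i$, so that $\rho_2<\rho_1$, and let $F(q,\rho)=P(U\le qv^\rho\text{ on }\mathbb R)$. Choose $0<q_-<q_+$ with $F(q_-,\rho_1)<1-\alpha<F(q_+,\rho_2)$. We consider boundaries $\beta=qv^\rho$ with $(q,\rho)$ in the rectangle $\mathcal R=[q_-,q_+]\times[\rho_2,\rho_1]$.

**Step 1: The slope at the border.**

**Lemma 5.2.** *Let $D=\mathbb R$ or $D=\eta\mathbb Z$, and let $A=\{U\le\beta\text{ on }D\}$. The limit $S(A)=-\lim_{t\to\infty}E[M(t);A]$ exists, and*

$$
\big\|e^{t/2}\big(P(A\mid U(t))-P(A)\big)+S(A)\,U(t)\big\|_2\longrightarrow0,\qquad\text{as }t\to\infty. \tag{8}
$$

*Both limits are uniform in $D$ and in $(q,\rho)\in\mathcal R$.*

*Proof.* Let $A^k=\{U\le\beta\text{ on }D\cap(-\infty,k]\}$ and $c_k=E[M(k);A^k]$. The martingale property gives $c_k=E[M(k+1);A^k]$. By (3) and the Cauchy–Schwarz inequality, $|c_{k+1}-c_k|\le e^{(k+1)/2}\sqrt{\delta_k}$. So $c_k$ converges uniformly, and we call the limit $-S(A)$.

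Take $k=[t/4]$ and expand $P(A^k\mid U(k))$ in Hermite polynomials. Conditioning on $U(t)$ multiplies the term of degree $l$ by $e^{-l(t-k)/2}$. By the Markov property,

$$
\big\|P(A^k\mid U(t))-P(A^k)-e^{-t/2}c_kU(t)\big\|_2\le e^{-(t-k)}\le e^{-3t/4}.
$$

Replacing $A^k$ by $A$ costs at most $2\sqrt{\delta_k}=o(e^{-t/2})$, which proves (8). Taking the inner product with $U(t)$ gives the formula for $S(A)$. ∎

Set $S_\gamma=S(A_\gamma)$. For fixed $\theta$ and $\tau\to0$, we have $a\to0$ and $\|e^{aU(t)-a^2/2}-1\|_2=O(a)$. So (1) and (8) give $\pi_\gamma-\alpha=ae^{-t/2}(S_\gamma+o(1))$. As $ae^{-t/2}=\theta\tau$, this is the expansion in (i). It remains to prove $S_1<S_2$.

**Step 2: A discrete model.** Let $\eta\in\{2^{-1},2^{-2},\dots\}$, $r=e^{-\eta/2}$ and $s_j=j\eta$. We write $U_j$, $M_j$, $\beta_j$, $v_j$ for the values at $s_j$; in Steps 2 to 4, subscripts on $\beta$ always refer to the grid. Let $P_j$ and $E_j$ denote conditioning on $U_j=\beta_j$. Put

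$$
A^\eta=\{U_i\le\beta_i\text{ for all }i\},\qquad A^{\eta,N}=\{U_i\le\beta_i\text{ for }|i|\le N\},
$$

$$
\nu_j^N=\varphi(\beta_j)P_j(A^{\eta,N}),\qquad K_j^N=E_j\big[M_N\mid U_i\le\beta_i\text{ for }j<i\le N\big].
$$

For $|j|\le N$, differentiation and the Markov property give

$$
\frac{\partial}{\partial\beta_j}P(A^{\eta,N})=\nu_j^N,\qquad \frac{\partial}{\partial\beta_j}E[M_N;A^{\eta,N}]=\nu_j^NK_j^N. \tag{9}
$$

We now let $N\to\infty$ with $\eta$ fixed. With $T=\min\{i>j:U_i>\beta_i\}$, optional stopping yields

$$
K_j^N\,P_j(T>N)=e^{s_j/2}\beta_j-E_j[M_T;T\le N]. \tag{10}
$$

Let $\kappa=2/\rho_2$, so that $\beta_i^{-\kappa}\le Ce^{-|s_i|}$. By Markov's inequality,

$$
P_j(U_i>\beta_i)+E_j[M_i;U_i>\beta_i]\le C(1+\beta_j)^{\kappa+1}e^{-|s_i|/2}.
$$

Hence $\nu_j^N$ and $\nu_j^NK_j^N$ converge uniformly on $\mathcal R$. They are bounded by $C_\eta\,\varphi(\beta_j)(1+\beta_j)^{\kappa+1}$, which is summable in $j$, uniformly on $\mathcal R$. The limit $\nu_j$ of $\nu_j^N$ is positive, so $K_j=\lim_NK_j^N$ exists. By (3), $E[M_N;A^{\eta,N}]\to-S(A^\eta)$. Consequently, $F_\eta(q,\rho):=P(A^\eta)$ and $S(A^\eta)$ are continuously differentiable on $\mathcal R$, and their derivatives are obtained from the limits of (9) by the chain rule.

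The function $F_\eta$ increases in both arguments, and $F_\eta\downarrow F$ as $\eta\to0$. For small $\eta$, the equation $F_\eta=1-\alpha$ therefore defines a continuously differentiable curve $q=q^\eta(\rho)$ in $\mathcal R$, for $\rho_2\le\rho\le\rho_1$. Put

$$
\ell_j=\log v_j,\qquad \omega_j=\beta_j\nu_j,\qquad \Omega=\sum_j\omega_j,\qquad \bar\ell=\frac1\Omega\sum_j\omega_j\ell_j .
$$

The level is constant along the curve, which forces $d\beta_j/d\rho=\beta_j(\ell_j-\bar\ell)$. Both $\omega_j$ and $\ell_j$ are even in $j$. With $\bar K_j=(K_j+K_{-j})/2$, we obtain

$$
-\frac{d}{d\rho}S(A^\eta)=\sum_j\omega_j(\ell_j-\bar\ell)K_j=\frac1{2\Omega}\sum_{i,j}\omega_i\omega_j(\ell_i-\ell_j)(\bar K_i-\bar K_j). \tag{11}
$$

**Step 3: The sign of the derivative.** As $\ell_j$ increases with $|j|$, we want to show that $\bar K_j$ does too. This is where the shape of the weights is used.

**Lemma 5.3.** *For all $j\ge0$,*

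$$
0\le K_{-j}-K_{-j-1}\le r^{2j+1}(K_{j+1}-K_j).
$$

*Proof.* For $m\ge2$ and $\zeta\in\mathbb R^m$, let $E^\zeta$ refer to a vector $(Y_1,\dots,Y_m)$ with density proportional to

$$
\exp\Big(-\sum_{i=1}^m\frac{(y_i-ry_{i-1})^2}{2(1-r^2)}+\sum_{i=1}^m\zeta_iy_i\Big),\qquad y\in[0,\infty)^m,\quad y_0=0. \tag{12}
$$

Its covariances are nonnegative by Lemma 6.2. We claim that they are nondecreasing in each $\zeta_i$, i.e. that all third joint cumulants are nonnegative.

Write the quadratic part of the exponent as $-\frac12\langle y,Qy\rangle$. The off-diagonal entries of $Q$ are nonpositive. Its row sums are positive, since up to the factor $(1-r^2)^{-1}$ they equal $1-r+r^2$, $(1-r)^2$ or $1-r$. Restrict (12) to $[0,2b]^m$ and substitute $z_i=b-y_i$. The exponent becomes

$$
-\tfrac12\langle z,Qz\rangle+\langle bQ\mathbf 1-\zeta,z\rangle+\text{const},\qquad z\in[-b,b]^m.
$$

For large $b$, all entries of $bQ\mathbf 1-\zeta$ are positive. By Lemma 6.3, the third cumulants of $z$ are nonpositive, so those of $y$ are nonnegative. Letting $b\to\infty$ proves the claim. The argument also covers $m=1$.

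Now define

$$
\Gamma_\zeta(y)=E^\zeta[Y_m\mid Y_1=y]-E^\zeta[Y_m\mid Y_1=0],\qquad \Lambda(\zeta)=E^\zeta\,\Gamma_\zeta(Y_1).
$$

Given $Y_1=y$, the vector $(Y_2,\dots,Y_m)$ again has a density of the form (12), with $\zeta_2$ increased by $ry/(1-r^2)$. Therefore

$$
\Gamma_\zeta'(y)=\frac r{1-r^2}\operatorname{Cov}^\zeta(Y_2,Y_m\mid Y_1=y).
$$

By the claim, $\Gamma_\zeta(y)$ is nonnegative and nondecreasing in both $y$ and $\zeta$. By Lemma 6.2, $Y_1$ is stochastically increasing in $\zeta$. Hence $\Lambda$ is nonnegative and nondecreasing in each coordinate of $\zeta$.

Let $k\in\mathbb Z$. Under $P_k$, and given the constraints at $k+1,\dots,k+m$, the gaps $Y_i=\beta_{k+i}-U_{k+i}$ have the density (12) with

$$
\zeta^{(k)}=\frac{(J_{k+1},\dots,J_{k+m-1},d_{k+m})}{1-r^2},\qquad d_i=\beta_i-r\beta_{i-1},\qquad J_i=d_i-rd_{i+1}.
$$

As $M_{k+m}=r^{-(k+m)}(\beta_{k+m}-Y_m)$, we get

$$
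K_{k+1}^{k+m}-K_k^{k+m}=r^{-(k+m)}\Lambda(\zeta^{(k)}). \tag{13}
$$

It remains to compare the vectors $\zeta^{(k)}$. Put $\chi=\cosh(\eta/2)$ and $x_i=\sinh(\eta/2)\tanh(s_i/2)$. Then $v_{i\pm1}/v_i=\chi\pm x_i$ and $1+r^2=2r\chi$, so that

$$
J_i=r\beta_i\big[2\chi-(\chi+x_i)^\rho-(\chi-x_i)^\rho\big],\qquad d_i=\beta_i\big[1-r(\chi-x_i)^\rho\big].
$$

Since $x\mapsto x^\rho$ is concave, the first bracket is a nondecreasing function of $|i|$, and it is at least $2\chi-2\chi^\rho\ge0$. The second bracket is nonnegative and nondecreasing for $i\ge0$. So $J_i$ is a nondecreasing function of $|i|$, and $d_i$ is nondecreasing for $i\ge0$.

Let $j\ge0$ and $m\ge j+2$. Since $|i-j-1|\le i+j$ for $i\ge1$, we have $\zeta^{(-j-1)}\le\zeta^{(j)}$ in every coordinate. Using (13) with $k=-j-1$ and with $k=j$, we obtain

$$
0\le K_{-j}^{m-j-1}-K_{-j-1}^{m-j-1}\le r^{2j+1}\big(K_{j+1}^{m+j}-K_j^{m+j}\big).
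$$

The lemma follows as $m\to\infty$. ∎

Since $r^{2j}=e^{-s_j}$, Lemma 5.3 implies

$$
\bar K_{j+1}-\bar K_j\ge\tfrac12(1-e^{-s_j})(K_{j+1}-K_j)\ge0,\qquad j\ge0. \tag{14}
$$

Thus every term of the double sum in (11) is nonnegative.

**Step 4: Strictness in the limit.** We bound (11) from below, with constants that depend neither on $\eta$ nor on $\rho$. Three estimates are needed.

First, $\Omega$ is bounded. By the log-concavity of $F_\eta$ in $q$,

$$
\Omega=q\,\partial_qF_\eta\le q\,\partial_q\log F_\eta\le2\log\frac{F_\eta(q,\rho)}{F_\eta(q/2,\rho)}\le-2\log F(q_-/2,\rho_2).
$$

Second, let $I=[k-1,k+1]$ for a fixed integer $k$. Let $A^+$ be the event obtained from $A^\eta$ by raising the boundary by $1$ on $I$. By log-concavity in the amount by which the boundary is raised,

$$
\frac1{1-\alpha}\sum_{s_j\in I}\nu_j\ge\log\frac{P(A^+)}{P(A^\eta)}\ge P(A^+\setminus A^\eta)\ge P\big(U\le\beta+1_I\text{ on }\mathbb R,\ U(k)>\beta(k)\big).
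$$

By the support property and the compactness of $\mathcal R$, the right-hand side is bounded away from zero. Since $\beta_j\ge q_-$, so is $\sum_{s_j\in I}\omega_j$.

Third, $\bar K$ increases by a definite amount. Lemma 6.2 and the martingale property give $K_{1/\eta}\le e^{1/2}\beta(1)\le C$. Let $L\ge2$ be an integer so large that $\beta(L)\ge1$ throughout $\mathcal R$. By Lemma 6.2, $K^N_{L/\eta}$ can only decrease if the starting value $\beta(L)$ is replaced by $1$. With this starting value,

$$
E[M_T;T<\infty\mid U(L)=1]\le\sum_{k\ge L}e^{(k+1)/2}\beta(k)^{-\kappa}\,E\Big[\sup_{[k,k+1]}|U|^{\kappa+1}\,\Big|\,U(L)=1\Big]\le C,
$$

where $C$ does not depend on $L$. Optional stopping, as in (10), shows that $K_{L/\eta}\ge e^{L/2}-C$ whenever the right-hand side is positive. By (14), we can therefore fix $L$ such that $\bar K_{L/\eta}-\bar K_{1/\eta}\ge1$.

In (11), we keep only the terms with $s_i\in[L,L+2]$ and $s_j\in[-1,1]$. For these, $\ell_i-\ell_j\ge\log(v(L)/v(1))>0$ and $\bar K_i-\bar K_j\ge1$. The three estimates yield

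$$
-\frac{d}{d\rho}S(A^\eta)\ge c_0>0\qquad\text{for }\rho\in[\rho_2,\rho_1]\text{ and all small }\eta. \tag{15}
$$

Now fix $\rho=1-2\gamma$ and let $\eta\to0$. The supremum of $U/v^\rho$ over the grid increases to the supremum over $\mathbb R$, whose distribution function is continuous and strictly increasing on $(0,\infty)$. So $q^\eta(\rho)\to q_\gamma$ and $P(A^\eta\triangle A_\gamma)\to0$. Hence $E[M(t);A^\eta]\to E[M(t);A_\gamma]$ for every $t$, and the uniformity in Lemma 5.2 gives $S(A^\eta)\to S_\gamma$. Integrating (15), we conclude that

$$
S_{\gamma_2}-S_{\gamma_1}\ge c_0(\rho_1-\rho_2)>0.
$$

This completes the proof of (i).

**Step 5: Uniformity in the jump height.** Define

$$
f_t(x)=\frac{e^{t/2}\big(p_1(t,x)-p_2(t,x)\big)}{S_2-S_1},\qquad g_t(x)=\frac{e^{t/2}\big(h_1(-t,x)-h_2(-t,x)\big)}{S_2-S_1}.
$$

By (8), $f_t(x)\to x$ in $L^2(\varphi)$ as $t\to\infty$. Note that $h_i(-t,x)$ is the probability that $U\le\beta_i$ on $(-\infty,t]$, given $U(t)=x$. By (3), it differs from $p_i(t,x)$ by at most $\sqrt{\delta_t}$ in $L^2(\varphi)$. So $g_t(x)\to x$ in $L^2(\varphi)$ as well.

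For large $t$, the function $g_t$ thus takes a negative value in $(-1,0)$ and a positive value in $(0,1)$. By Lemma 5.1 it avoids $(-,+,-)$, so $g_t\ge0$ on $[1,\infty)$. Moreover, $h_1(t,\cdot)\ge h_2(t,\cdot)$ for $t\ge s_0$. By (2), it follows that $f_t\ge0$ on $[1,\infty)$ for all large $t$.

By (7), $\pi_2-\pi_1$ has the sign of $\int f_t\psi_a\varphi$. For $0<a\le3$, the functions $\psi_a$ are bounded in $L^2(\varphi)$. So the integral converges to $\int x\psi_a(x)\varphi(x)\,dx=e^{a^2/2}\ge1$, uniformly in these $a$. For $a\ge3$, we use $\int f_t\varphi=0$ and $f_t\ge0$ on $[1,\infty)$ to get

$$
ae^{-a}\int f_t\psi_a\varphi\ \ge\ e^{3}\int_2^\infty f_t\varphi-\int|f_t|\varphi .
$$

The right-hand side does not depend on $a$, and it converges to $e^3\varphi(2)-2\varphi(0)=(e-2)\varphi(0)>0$. Hence $\pi_2>\pi_1$ for all large $t$ and all $a>0$, which is (ii). ∎

### 5.5. Proof of Theorem 4

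By Theorem 3, it suffices to consider $\tau\in[\varepsilon,\frac12]$, where we may assume $\varepsilon<\tau_0$. Let $b_i=q_{\gamma_i}w^{\gamma_i}$. Let $u_i(\lambda,\cdot)$ be the density at time $\lambda$ of a standard Brownian motion, on the event that it has stayed below $b_i$. On $A_i$, the variable $b_i(\tau)-W^{(0)}(\tau)$ has the density

$$
m_i(\tau,y)=\sqrt{2\pi}\;u_i\big(\tau,b_i(\tau)-y\big)\,u_i\big(1-\tau,b_i(\tau)-y\big),\qquad y>0.
$$

For $\lambda$ bounded away from $0$ and $1$, $u_i$ is a bounded positive solution of the heat equation in $\{x<b_i(\lambda)\}$, and it vanishes on the smooth curve $x=b_i(\lambda)$. We use the classical interior and boundary estimates and the parabolic Hopf lemma (Friedman, 1964). They show that, for $\lambda\in[\varepsilon,1-\varepsilon]$, the function $u_i$ is smooth up to the curve, has bounded derivatives, and satisfies $\partial_xu_i<0$ on the curve.

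Hence $m_i$ and $\partial_\tau m_i$ are bounded, and $m_i/y^2$ is smooth and positive on $[\varepsilon,\frac12]\times[0,1]$. For $I_i=\int_0^\infty e^{-\theta y}m_i(\tau,y)\,dy$ and $\theta\ge1$, this gives

$$
C^{-1}\theta^{-3}\le I_i\le C\theta^{-3},\qquad|\partial_\tau I_i|\le C\theta^{-3}.
$$

By (1), $1-\pi_i=e^{\theta b_i(\tau)-\theta^2w(\tau)/2}I_i$. Therefore

$$
\frac1\theta\log\frac{1-\pi_1(\cdot,\theta)}{1-\pi_2(\cdot,\theta)}=b_1-b_2+O(1/\theta)\qquad\text{in }C^1[\varepsilon,\tfrac12].
$$

The only zero of $b_1-b_2$ in this interval is $\tau_0$, and it is simple. So for large $\theta$, the left-hand side has exactly one zero, at distance $O(1/\theta)$ from $\tau_0$. ∎

### 5.6. An example for Remark 2

Consider weights that vanish except at $\lambda=\frac14,\frac12,\frac34$. In the notation of Step 2, we have $\eta=\log3$ and $N=1$. Let $\beta_{\pm1}=1$ and $\beta_0=b$. As in Step 1, the slope at the border is $S=-E[M_1;A^{\eta,1}]$.

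Lower $\beta_{\pm1}$ by $z$, and raise $\beta_0$ so that the level is unchanged. By (9), at $z=0$,

$$
\frac{dS}{dz}=\nu_1^1\big(K_1^1+K_{-1}^1-2K_0^1\big).
$$

As $b\to\infty$, we have $K_0^1\to K_1^1=\sqrt3$. On the other hand, $K_{-1}^1$ tends to $\sqrt3\,E[U_1\mid U_{-1}=1,\,U_1\le1]<\sqrt3$. So the derivative is negative for large $b$.

For small $z>0$ and any fixed $\theta$, the modified test is therefore less powerful for all sufficiently small $\tau$. By the argument for (6), it is also less powerful at $\tau=\frac12$.

## 6. Auxiliary results from the literature

**Lemma 6.1** (Karlin, 1968, Chapters 3 and 5). *Let $k$ be a totally positive transition density on an interval, and let $f$ be bounded and piecewise continuous. Then $\int k(\cdot,y)f(y)\,dy$ has at most as many sign changes as $f$, zeros being ignored. If the two numbers are finite and equal, the signs occur in the same order. For $c>0$, the kernels $e^{cxy}$ on $\mathbb R^2$ and $\cosh(cxy)$ on $[0,\infty)^2$ are totally positive.*

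Up to positive factors depending on one variable only, these two kernels are the transition densities of $U$ and $|U|$.

**Lemma 6.2** (FKG inequality; Karlin and Rinott, 1980). *Let a random vector have a density proportional to $\prod_if_i(x_i)\prod_ik_i(x_{i-1},x_i)$, where $f_i\ge0$ and the $k_i$ are totally positive of order two. Then any two coordinatewise nondecreasing, square integrable functions of the vector have nonnegative covariance.*

**Lemma 6.3** (GHS inequality; Ellis, Monroe and Newman, 1976). *Let a random vector have a density proportional to*

$$
\exp\Big(\sum_{i<j}c_{ij}z_iz_j+\sum_ic_iz_i-\sum_iV_i(z_i)\Big),\qquad c_{ij}\ge0,\quad c_i\ge0.
$$

*Assume that each $V_i$ is even and continuously differentiable, grows faster than quadratically, and has a derivative that is convex on $[0,\infty)$. Then all third joint cumulants are nonpositive.*

We use this for quadratic $V_i$ on $[-b,b]$. That case follows by adding $(z/b)^{2k}$ to $V_i$ and letting $k\to\infty$.

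**Lemma 6.4** (Prékopa, 1973). *For a Gaussian vector $Z$, the function $x\mapsto P(Z_i\le x_i\text{ for all }i)$ is log-concave.*

By monotone limits, this extends to countably many constraints, and hence to continuous processes and boundaries.

## References

W. Bischoff, F. Miller, E. Hashorva, and J. Hüsler. Asymptotics of a boundary crossing probability of a Brownian bridge with general trend. *Methodol. Comput. Appl. Probab.*, 5:271–287, 2003.

L. D. Brown, I. M. Johnstone, and K. B. MacGibbon. Variation diminishing transformations: a direct approach to total positivity and its statistical applications. *J. Amer. Statist. Assoc.*, 76:824–832, 1981.

M. Csörgő and L. Horváth. *Limit Theorems in Change-Point Analysis*. Wiley, Chichester, 1997.

H. Dehling, K. Vuk, and M. Wendler. Power of weighted test statistics for structural change in time series. *Electron. J. Stat.*, 18(1):2208–2240, 2024. We refer to the version arXiv:2302.08795.

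R. S. Ellis, J. L. Monroe, and C. M. Newman. The GHS and other correlation inequalities for a class of even ferromagnets. *Comm. Math. Phys.*, 46:167–182, 1976.

D. Ferger. On the power of nonparametric changepoint-tests. *Metrika*, 41:277–292, 1994.

H. Finner and V. Gontscharuk. Two-sample Kolmogorov–Smirnov-type tests revisited: old and new tests in terms of local levels. *Ann. Statist.*, 46(6A):3014–3037, 2018.

A. Friedman. *Partial Differential Equations of Parabolic Type*. Prentice-Hall, Englewood Cliffs, 1964.

L. Horváth, C. Miller, and G. Rice. A new class of change point test statistics of Rényi type. *J. Bus. Econom. Statist.*, 38(3):570–579, 2020.

T. Inglot, T. Ledwina, and B. Ćmiel. Intermediate efficiency in nonparametric testing problems with an application to some weighted statistics. *ESAIM Probab. Stat.*, 23:697–738, 2019.

B. James, K. L. James, and D. Siegmund. Tests for a change-point. *Biometrika*, 74:71–83, 1987.

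S. Karlin. *Total Positivity*, Vol. I. Stanford University Press, 1968.

S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities. I. *J. Multivariate Anal.*, 10:467–498, 1980.

C. Kirch and C. Stoehr. Asymptotic delay times of sequential tests based on U-statistics for early and late change points. arXiv:2003.08847, 2020.

T. Ledwina. On weighted Kolmogorov–Smirnov-type tests for the two-sample problem. arXiv:2612.05321, 2026.

A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34:335–343, 1973.

M. Robbins, C. Gallagher, R. Lund, and A. Aue. Mean shift testing in correlated data. *J. Time Series Anal.*, 32(5):498–511, 2011.

B. Szyszkowicz. Changepoint problems and contiguous alternatives. *Statist. Probab. Lett.*, 11(4):299–308, 1991.
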